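\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tp}{{\intercal}}
\newcommand{\ri}{{\rm i}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title{Sharp spectral bounds and a fast solver for the divergence-free spectral method for the curl-curl equation on the square and the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
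\maketitle

\begin{abstract}
In this paper, we study the divergence-free spectral discretization of degree $N$ of $\nabla\times\nabla\times\bs u+\kappa\bs u=\bs f$ on $(-1,1)^d$, $d=2,3$. Qin, Sheng and Yang preconditioned it by a diagonalizable auxiliary problem and showed that $(d-1)(N-3)^d$ of the $(d-1)(N-1)^d$ eigenvalues equal $1$. We obtain results on the whole spectrum. They hold for all $\kappa\ge0$ and, when $N$ is large, for $-\theta^2N^2\le\kappa<0$ with any fixed $\theta<1$, outside exponentially small neighbourhoods of the discrete resonances. If moreover $\kappa\le N$, the eigenvalues fill an interval $[1,\beta]$ with bounded gaps, where $\beta$ is of order $N$ and is determined asymptotically. For $0\le\kappa\le N$, the worst-case number of iterations therefore grows like $\sqrt N$. We then precondition the associated capacitance matrix by a second diagonalizable problem, and prove that the condition number is at most $6$ in two dimensions and $24$ in three. After $\ell$ correction steps of $O(N^d)$ operations each, every eigenvalue of the preconditioned system is within $O(N^{3/2}(2/3)^\ell)$ of $1$. In exact arithmetic, and after one-dimensional precomputations, the linear system is solved to relative accuracy $\varepsilon$ in $O(N^d(\log^2N+\log(1/\varepsilon)))$ operations.
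\end{abstract}

\noindent{\bf Key words.} Curl-curl problem, divergence-free basis, preconditioning, capacitance matrix, indefinite system

\smallskip
\noindent{\bf AMS subject classifications.} 65N35, 65N22, 65F08

\section{Introduction}
Implicit time stepping for Maxwell's equations and for magnetohydrodynamics, as well as time-harmonic wave propagation, leads to the problem
\begin{equation}\label{eq:pde}
\nabla\times\nabla\times\bs u+\kappa\bs u=\bs f,\quad \nabla\cdot\bs u=0\ \ \text{in }\Omega,\qquad
\bs n\cdot\bs u=0,\quad \bs n\times(\nabla\times\bs u)=0\ \ \text{on }\partial\Omega.
\end{equation}
We take $\Omega=(-1,1)^d$, $d=2,3$, and a real constant $\kappa$. Qin, Sheng and Yang \cite{QSY} proposed a spectral Galerkin method for \eqref{eq:pde} whose basis functions are divergence-free at every point. Their spaces have since been used in magnetohydrodynamics \cite{LW,QLY}.

The resulting matrix $A$ is dense, and it is indefinite for large negative $\kappa$. It is built from two one-dimensional matrices $M$ and $S$ that do not commute, so matrix diagonalisation \cite{Shen} does not apply directly. The remedy in \cite{QSY} is to precondition by the matrix $\tilde A$ obtained on replacing $S$ with $M^{-1}$, at a cost of $O(N^{d+1})$ operations per iteration for polynomial degree $N$. The main theorem of \cite{QSY} says that the eigenvalue $1$ of $\tilde A^{-1}A$ has an eigenspace of dimension $(d-1)(N-3)^d$, in a space of dimension $(d-1)(N-1)^d$. On this ground the number of iterations was expected to fall as $N$ grows. However, the theorem does not bound the other eigenvalues, and so it gives no rate of convergence.

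Fast solvers are available for several neighbouring problems. For the Poisson equation there are spectral and $hp$ solvers of quasi-optimal complexity \cite{FT,KOP}. Lin, Li and Yang \cite{LLY} diagonalised an $H({\rm curl})$-conforming scheme for the boundary condition $\bs n\times\bs u=0$, at a cost of $O(N^{d+1})$, or $O(N^{d-2+\log_27})$ with Strassen's algorithm. That scheme imposes the divergence constraint weakly and does not involve $S$. Capacitance matrices \cite{BDGG} and related Schur complements have long been used for the clamped biharmonic equation in the plane, by Bj{\o}rstad \cite{Bj} for finite differences, and by Bj{\o}rstad and Tj{\o}stheim \cite{BT} and Bialecki and Karageorghis \cite{BK} for Legendre--Galerkin schemes, where the cost is $O(N^3)$. We borrow this reduction. In three dimensions it does not suffice, because the capacitance matrix has order proportional to $N^2$ and Gaussian elimination would cost $O(N^6)$. We know of no earlier convergence rate independent of $N$ for the scheme of \cite{QSY} in three dimensions, or for wavenumbers proportional to $N$.

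This paper strengthens the theorem of \cite{QSY} in two ways. Both require $\kappa$ to be \emph{admissible} (Definition \ref{def:adm}). Every $\kappa\ge0$ is admissible. For fixed $\theta<1$ and large $N$, so is every $\kappa\in[-\theta^2N^2,0)$ that is not exponentially close to a value at which $\tilde A$ is singular. The bound on $\kappa$ is the usual requirement of more than $\pi$ modes per wavelength \cite{GO}.

First, we describe the rest of the spectrum of $\tilde A^{-1}A$ (Theorem \ref{thm:spec}). Up to an exponentially small error it lies in $[1,\beta]$, where
\begin{equation}\label{eq:beta}
\beta=\frac{(N+1)(N+2)}{4N+2}\quad(\kappa\ge0),\qquad
\beta=\frac{(1+o(1))\,N}{2\big(1+\sqrt{1+\kappa/N^2}\big)}\quad(\kappa<0).
\end{equation}
For $\kappa\le N$ it comes within a bounded distance of every point of this interval. Consequently, for $0\le\kappa\le N$, the number of iterations needed for the worst right-hand side increases like $\sqrt N$ (Corollary \ref{cor:krylov}).

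Second, we correct the preconditioner so that \emph{all} eigenvalues cluster at $1$. The correction uses a second auxiliary problem, in which $S$ is kept and the divergence constraint is dropped. It reduces the condition number of the capacitance matrix to at most $6$ for $d=2$ and $24$ for $d=3$ (Theorem \ref{thm:cond}). Our main result, Theorem \ref{thm:main}, states that $\ell$ correction steps preserve the eigenspace found in \cite{QSY} and bring every other eigenvalue within $O(N^{3/2}(2/3)^\ell)$ of $1$. A step costs only $O(N^d)$ operations. Thus, for a fixed tolerance, the complete solve costs asymptotically the same as one application of $\tilde A^{-1}$. With fast polynomial transforms, the operation count in exact arithmetic is optimal up to logarithmic factors, once one-dimensional eigendecompositions are known.

Section \ref{sec:scheme} recalls the scheme and collects the one-dimensional facts that we need. Section \ref{sec:spec} treats the spectrum of $\tilde A^{-1}A$, and Section \ref{sec:alg} presents and analyses the new algorithm. Section \ref{sec:end} contains closing remarks. Two technical lemmas are proved in the appendices.

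\section{The divergence-free spectral scheme and its auxiliary problem}\label{sec:scheme}
Throughout, $N\ge4$, $n=N-1$ and $\cM=\{N-2,N-1\}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|$ for the spectral norm. Symmetric matrices are compared as quadratic forms, and a scalar stands for the corresponding multiple of the identity. We fix $\theta\in(0,1)$. Constants implied by $\lesssim$ depend only on $\theta$, and they are absolute when $\kappa\ge0$.

\subsection{Legendre polynomials and the one-dimensional matrices}
Let $L_j$ be the Legendre polynomial of degree $j$. For $j\ge1$ put $\phi_j=\sqrt{j+1/2}\,L_j$ and $\psi_{j+1}(x)=\int_{-1}^x\phi_j$, so that $\psi_{j+1}(\pm1)=0$. The symmetric $n\times n$ matrices $M$ and $S$ have the $L^2(-1,1)$ inner products $M_{jl}=(\psi_{j+1},\psi_{l+1})$ and $S_{jl}=(\phi_j',\phi_l')$ as entries. For $l\ge j$ the nonzero entries are (cf.\ \cite{QSY,Shen})
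\begin{equation}\label{eq:entries}
\begin{gathered}
M_{jj}=\frac1{2j+1}\Big(\frac1{2j-1}+\frac1{2j+3}\Big),\qquad
M_{j,j+2}=\frac{-1}{(2j+3)\sqrt{(2j+1)(2j+5)}},\\
S_{jl}=\tfrac12\sqrt{(2j+1)(2l+1)}\;j(j+1)\qquad(l-j\text{ even}).
\end{gathered}
\end{equation}
Write $M=E\Theta^{-1}E^\tp$, with $E$ orthogonal and $\Theta=\diag(\mu_1,\dots,\mu_n)>0$. We choose each column of $E$ to be supported on indices of one parity. This divides the eigenvalue indices into two \emph{parity classes}. With $e_m$ the $m$th coordinate vector, define
\[
\gamma_m=\frac{(m+2)(m+3)}{2(2m+1)(2m+3)^2},\qquad r_m=\sqrt{\gamma_m}\,\Theta E^\tp e_m\quad(m\in\cM),\qquad R=\sum_{m\in\cM}r_mr_m^\tp .
\]
The two vectors $r_m$ are supported in different parity classes. The next lemma is a symmetric form of the formula for $MS$ in \cite[Lemma 2.5]{QSY}.

\begin{lemma}\label{lem:rank}
We have $E^\tp SE=\Theta+R$ and $\|\Theta\|\le N^4/4$. For $m\in\cM$,
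\begin{equation}\label{eq:moments}
r_m^\tp\Theta^{-2}r_m=\gamma_m\lesssim\frac1N,\qquad r_m^\tp\Theta^{-1}r_m=\frac{m(m+1)}{2(2m+3)},\qquad |r_m|^2\le\frac{N^4}4.
\end{equation}
\end{lemma}
\begin{proof}
Extend $M_{jl}$ and $S_{jl}$ to all positive indices. Integration by parts shows that $\sum_{l\ge1}M_{jl}\phi_l$ is the primitive of $-\psi_{j+1}$ with mean zero. Hence $\sum_{l\ge1}M_{jl}S_{li}=-(\psi_{j+1},\phi_i')=\delta_{ji}$. Let $M'$ and $S'$ be the blocks with rows $1,\dots,n$ and columns $N,N+1$, and let $S''=\diag(S_{NN},S_{N+1,N+1})$. Then $MS+M'S'^\tp=I$ and $MS'+M'S''=0$, so by \eqref{eq:entries}
\[
MSM=M+M'S''M'^\tp=M+\sum_{m\in\cM}\gamma_me_me_m^\tp .
\]
This gives $E^\tp SE=\Theta+R$, and also
\[
r_m^\tp\Theta^{-1}r_m=\gamma_m(M^{-1})_{mm}=(MS)_{mm}-1=-M_{m,m+2}S_{m,m+2}=\frac{m(m+1)}{2(2m+3)}.
\]
The first identity in \eqref{eq:moments} is immediate. Finally, $\|\Theta\|$ and $|r_m|^2$ are at most $\operatorname{tr}S=N^2(N^2-1)/4$.
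\end{proof}

Our analysis rests on the rational functions
\[
H_m(t)=1+r_m^\tp(\Theta+t)^{-1}r_m,\qquad m\in\cM .
\]
By \eqref{eq:moments}, $H_m(0)=(m+2)(m+3)/(4m+6)\le N$.

\begin{lemma}\label{lem:H}
Let $m\in\cM$.
\begin{enumerate}
\item[(a)] $H_m=(m+2)(m+3)/(2f_m)$, where $f_{-1}=1$, $f_0=3$ and
\begin{equation}\label{eq:cf}
f_j(t)=2j+3+\frac{t}{2j+1+t/f_{j-2}(t)},\qquad j\ge1.
\end{equation}
\item[(b)] $\sqrt t\,H_m(t)$ is increasing for $t>0$, and $H_m(t)\le N^2/\sqrt t$ for $0<t\le N^4/4$.
\item[(c)] Let $N\ge200$, $1\le x\le N^2/200$ and $\Delta=8\pi(1+2x/N)^2$. Then $\Delta\le72\pi x$, and there are two indices $i$ with $(r_m)_i\ne0$ and $x\le\sqrt{\mu_i}\le x+\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:H}.
\end{proof}

\subsection{The approximation scheme and its capacitance matrix}
Let $\cH$ be the space of real arrays indexed by $\alpha\in\{1,\dots,n\}^d$. For an $n\times n$ matrix $X$, let $X_j$ denote its action on the $j$th index. We consider the fields $\bs u=(u_1,\dots,u_d)$ with
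\begin{equation}\label{eq:space}
u_k(\bs x)=\sum_\alpha a_k(\alpha)\,\psi_{\alpha_k+1}(x_k)\prod_{j\ne k}\phi_{\alpha_j}(x_j),\qquad a_k\in\cH,\quad a_1+\dots+a_d=0.
\end{equation}
They are divergence-free. For $d=2$ they form the approximation space of \cite{QSY}, and for $d=3$ they form the span of its interior modes. The unknowns used there are $-a_2,\dots,-a_d$. The remaining three-dimensional modes, called face modes, decouple into three copies of the two-dimensional system \cite[Section 3]{QSY}, to which our results for $d=2$ apply.

Let $A$ be the matrix of the form $\|\nabla\times\bs u\|_{L^2}^2+\kappa\|\bs u\|_{L^2}^2$ on the space \eqref{eq:space}. For $j\ne k$, two integrations by parts give $(\partial_ju_k,\partial_ku_j)=\langle a_k,a_j\rangle$. Since $\sum_{j\ne k}a_j=-a_k$, the form equals
\begin{equation}\label{eq:form}
\sum_{k=1}^d\Big\langle\Big(I+M_k\sum_{j\ne k}S_j+\kappa M_k\Big)a_k,\,a_k\Big\rangle .
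\end{equation}
The auxiliary matrix $\tilde A$ of \cite{QSY} corresponds to \eqref{eq:form} with $M^{-1}$ in place of $S$.

We change the unknowns to $v=(v_1,\dots,v_d)$, where $v_k=\Theta_k^{-1/2}E_1^\tp\cdots E_d^\tp a_k$. They range over
\[
V=\Big\{v\in\cH^d:\ \sum_k\Theta_k^{1/2}v_k=0\Big\},\qquad\text{and}\qquad V^\perp=\big\{(\Theta_k^{1/2}p)_{k=1}^d:\ p\in\cH\big\}.
\]
Let $\cD=\Theta_1+\dots+\Theta_d$, the diagonal operator with entries $\lambda_\alpha=\mu_{\alpha_1}+\dots+\mu_{\alpha_d}$. On $\cH^d$ it acts componentwise. The orthogonal projection $\Pi$ onto $V$ acts separately at each $\alpha$, so it commutes with $\cD$. Let $Tv$ be the list of the contractions of $v_k$ with $r_m$ in the $j$th index, for all $j\ne k$ and $m\in\cM$. Thus
\[
T:\cH^d\to\mathbb R^{2d(d-1)n^{d-1}},\qquad (T^\tp Tv)_k=\sum_{j\ne k}R_jv_k .
\]
By \eqref{eq:form} and Lemma \ref{lem:rank}, $\|\bs u\|_{L^2}=|v|$ and
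\[
\|v\|_{\rm curl}^2:=\|\nabla\times\bs u\|^2_{L^2}=\langle\cD v,v\rangle+|Tv|^2 .
\]
A change of unknowns acts on $\tilde A^{-1}A$ by a similarity. We may therefore work on $V$ and write
\begin{equation}\label{eq:AV}
\tilde A=\cD+\kappa,\qquad A=\cD+\kappa+\Pi T^\tp T .
\end{equation}
When $\tilde A$ is nonsingular, we set $G=(\cD+\kappa)^{-1}$ and define the symmetric matrices
\begin{equation}\label{eq:C}
C=I+TG\Pi T^\tp,\qquad \tilde C=I+TGT^\tp .
\end{equation}
Here $C$ is the capacitance matrix, and $\tilde C$ will be its preconditioner.

The following proposition contains the theorem of \cite{QSY}. The proof given there constructs the stated number of eigenvectors. We also show that there are no others.

\begin{proposition}\label{prop:one}
If $\tilde A$ is nonsingular, then $\spec(\tilde A^{-1}A)=\{1\}\cup\spec(C)\subset\mathbb R$. The eigenspace for the eigenvalue $1$ is $V\cap\ker T$, and its dimension is $(d-1)(N-3)^d$.
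\end{proposition}
\begin{proof}
On $V$ we have $\tilde A^{-1}A-I=(G\Pi T^\tp)T$. This has the same nonzero eigenvalues as $T(G\Pi T^\tp)=C-I$. Its kernel is $V\cap\ker T$, because $\langle\Pi T^\tp Tv,v\rangle=|Tv|^2$ on $V$. Put $w_k=\Theta_k^{1/2}v_k$. Then $v\in V\cap\ker T$ means that $\sum_kw_k=0$ and $R_jw_k=0$ for $j\ne k$. These conditions force $R_kw_k=0$ as well. So $w_2,\dots,w_d$ are arbitrary elements of $(\ker R)^{\otimes d}$, and $\dim\ker R=N-3$.
\end{proof}

\subsection{Admissible parameters and the indefinite case}
Let $\vartheta=(1+\theta)/2$ and $\kappa_\pm=\max(\pm\kappa,0)$. If $\kappa<0$, we call an index $i$ \emph{low} when $\mu_i\le\vartheta^2N^2$, and \emph{high} otherwise. If $\kappa\ge0$, all indices are called high. Let $r_m^\circ$ be $r_m$ with its low entries set to zero. We define $R^\circ$, $H_m^\circ$, $T^\circ$, $C^\circ$ and $\tilde C^\circ$ by using $r_m^\circ$ in place of $r_m$. We also fix
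\begin{equation}\label{eq:omega}
(\omega,\rho)=(6,\ 0.408)\ \text{ if }d=2,\qquad (\omega,\rho)=(121,\ 0.09)\ \text{ if }d=3.
\end{equation}
In both cases $\rho<\omega^{-1/2}$. Hence, for $\kappa\ge0$, Lemma \ref{lem:H}(b) gives
\begin{equation}\label{eq:ratio}
H_m^\circ(\omega t-\kappa_-)\ge\rho\,H_m^\circ(t-\kappa_-)\qquad\text{for all }t>0,\ m\in\cM .
\end{equation}
The next lemma extends \eqref{eq:ratio} to negative $\kappa$. It also shows that $A-\tilde A$ almost vanishes on the modes that make the problem indefinite.

\begin{lemma}\label{lem:neg}
There are $\delta>0$ and $N_\theta$, depending only on $\theta$, such that for $N\ge N_\theta$ and $-\theta^2N^2\le\kappa<0$ the inequality \eqref{eq:ratio} holds and $|r_m-r_m^\circ|\le e^{-3\delta N}$ for $m\in\cM$. Moreover, uniformly for such $\kappa$ as $N\to\infty$,
\[
H_m^\circ(\kappa)=\frac{(1+o(1))\,N}{2\big(1+\sqrt{1+\kappa/N^2}\big)} .
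\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:neg}.
\end{proof}

We enlarge $N_\theta$ so that $2N^2e^{-\delta N}\le10^{-3}$ for all $N\ge N_\theta$.

\begin{definition}\label{def:adm}
The parameter $\kappa$ is \emph{admissible} if either $\kappa\ge0$, or
\[
N\ge N_\theta,\qquad -\theta^2N^2\le\kappa<0,\qquad \min_\alpha|\lambda_\alpha+\kappa|\ge e^{-\delta N}.
\]
We set $\eta=0$ in the first case and $\eta=e^{-\delta N}\le10^{-3}$ in the second.
\end{definition}

The last condition removes a set of measure at most $2N^de^{-\delta N}$. For admissible $\kappa<0$, Lemmas \ref{lem:rank} and \ref{lem:neg} give
\begin{equation}\label{eq:small}
\|G\|\le e^{\delta N},\qquad \|T\|,\ \|T^\circ\|\le N^2/\sqrt2,\qquad \|T-T^\circ\|\le\sqrt2\,e^{-3\delta N}.
\end{equation}
Therefore, for every admissible $\kappa$,
\begin{equation}\label{eq:pert}
\|C-C^\circ\|\le\eta,\qquad \|\tilde C-\tilde C^\circ\|\le\eta .
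\end{equation}
Let $\cH^\circ\subset\cH$ consist of the arrays supported on those $\alpha$ that have at least one high entry. Then $T^\circ$ vanishes on the orthogonal complement of $(\cH^\circ)^d$, and
\begin{equation}\label{eq:pos}
\mu_i-\kappa_-\ge(1-\theta^2/\vartheta^2)\mu_i\ \text{ for high }i,\qquad \cD+\kappa\ge(1-\theta^2/\vartheta^2)\cD>0\ \text{ on }\cH^\circ .
\end{equation}
In particular, $I\le C^\circ\le\tilde C^\circ$.

\section{The spectrum of the preconditioned system in two and three dimensions}\label{sec:spec}
Define $\beta=\max_{m\in\cM}H_m^\circ(-\kappa_-)$. By Lemmas \ref{lem:rank} and \ref{lem:neg} this number satisfies \eqref{eq:beta}, and $\beta\lesssim N$ by \eqref{eq:pos}.

\begin{theorem}\label{thm:spec}
Let $d\in\{2,3\}$ and let $\kappa$ be admissible. Then
\[
\spec(\tilde A^{-1}A)\subset[1-\eta,\ \beta+\eta].
\]
Conversely, every point of $[1,\beta]$ lies within $c_1(1+\kappa_+/N)$ of an eigenvalue of $\tilde A^{-1}A$. The constant $c_1$ depends only on $\theta$, and it is absolute for $\kappa\ge0$.
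\end{theorem}
\begin{proof}
\emph{Step 1: the inclusion.} Let $P$ be the projection onto the high indices. The vectors $r_m^\circ$ have disjoint supports, so the Cauchy--Schwarz inequality gives $R^\circ\le(\beta-1)P(\Theta-\kappa_-)$. On $\cH^\circ$ we have $\sum_jP_j(\Theta_j-\kappa_-)\le\cD+\kappa$, because at least one index is high. Hence $T^{\circ\tp}T^\circ\le(\beta-1)(\cD+\kappa)$ on $(\cH^\circ)^d$, and on that space
\begin{equation}\label{eq:upper}
\|T^\circ G^{1/2}\|^2\le\beta-1 .
\end{equation}
Thus $I\le C^\circ\le\tilde C^\circ\le\beta$. The inclusion follows from \eqref{eq:pert} and Proposition \ref{prop:one}.

\emph{Step 2: approximate eigenvectors.} Since $1$ is an eigenvalue and $\beta\lesssim N$, we may assume $N\ge200$ and $\beta>1$. The operator $Z=G\Pi T^{\circ\tp}T^\circ$ on $V\cap(\cH^\circ)^d$ is self-adjoint for the inner product $\langle(\cD+\kappa)\cdot,\cdot\rangle$, whose norm we denote by $|\cdot|_*$. Its nonzero eigenvalues are those of $C^\circ-I$. By \eqref{eq:pert} and Weyl's inequality, every real $g$ and every $v\ne0$ in this space satisfy
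\begin{equation}\label{eq:quasi}
\operatorname{dist}\big(1+g,\ \spec(\tilde A^{-1}A)\big)\le\eta+|Zv-gv|_*/|v|_* .
\end{equation}

Choose $m$ with $H_m^\circ(-\kappa_-)=\beta$, and write $r=r_m^\circ$. On the high indices define the positive diagonal matrices
\[
\Gamma_s=(\Theta+s+\kappa)(I+s\Theta^{-1})^{3-d},\qquad s\ge0 .
\]
For $1\le x\le N^2/200$ put $t=(d-1)x^2$ and $g=g(x)=r^\tp\Gamma_t^{-1}r$. Take $y\ne0$ supported on two indices given by Lemma \ref{lem:H}(c), with $r^\tp y=0$. These indices lie in the parity class of $r_m$, so $R^\circ y=0$.

Let $\alpha'=(\alpha_2,\dots,\alpha_d)$ and $s=s(\alpha')=\sum_{j\ge2}\mu_{\alpha_j}$. For a vector $b$ supported on the high indices, let $v[b,\alpha']\in V$ be supported on the line $\{(i,\alpha')\}_i$, with values
\[
\big(-\mu_i^{-1/2}b_i,\ \mu_{\alpha_2}^{-1/2}b_i\big)\quad(d=2),\qquad
\big(0,\ \mu_{\alpha_2}^{-1/2}b_i,\ -\mu_{\alpha_3}^{-1/2}b_i\big)\quad(d=3).
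\]
Different lines are orthogonal, and $|v[b,\alpha']|_*^2=(b^\tp\Gamma_sb)\sum_{j\ge2}\mu_{\alpha_j}^{-1}$. We take
\[
b=\Gamma_t^{-1}r,\qquad v=\sum_{\alpha'}y_{\alpha_2}\cdots y_{\alpha_d}\,v[b,\alpha'] .
\]
For $j\ge2$ and $k\ne j$, the array $v_k$ depends on $\alpha_j$ only through the factor $y_{\alpha_j}$, so $R_j^\circ v_k=0$. Hence $T^{\circ\tp}T^\circ v$ has first component zero, and its other components are those of $v$ with $b$ replaced by $R^\circ b=gr$. For $d=3$ this field already lies in $V$. For $d=2$, the projection $\Pi$ maps $(0,s^{-1/2})$ to $(1+s/\mu_i)^{-1}(-\mu_i^{-1/2},s^{-1/2})$ at the index $(i,\alpha_2)$. In both cases,
\[
Zv-gv=g\sum_{\alpha'}y_{\alpha_2}\cdots y_{\alpha_d}\,v\big[(\Gamma_s^{-1}-\Gamma_t^{-1})r,\alpha'\big].
\]

\emph{Step 3: the residual is bounded.} Put $\xi=1+x/N$. By Lemma \ref{lem:H}(c), the values of $s$ that occur satisfy $t\le s\lesssim t$ and $s-t\lesssim x\xi^2$. With \eqref{eq:pos} this gives
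\[
\Gamma_s\ge\Gamma_t\gtrsim\Theta+t,\qquad 0\le\Gamma_s\Gamma_t^{-1}-I\lesssim x\xi^2(\Theta+t)^{-1},\qquad b^\tp\Gamma_sb\ge g .
\]
Since $x^2\le t$, we obtain
\[
\frac{|Zv-gv|_*^2}{|v|_*^2}\le g\max_s\,r^\tp\Gamma_s^{-1}(\Gamma_s\Gamma_t^{-1}-I)^2r\lesssim g\,\xi^4\,r^\tp(\Theta+t)^{-2}r .
\]
By \eqref{eq:moments} and Lemma \ref{lem:H}(b),
\[
g\lesssim H_m(t)\le\min(N,N^2/x)\lesssim\frac N\xi,\qquad
r^\tp(\Theta+t)^{-2}r\le\min\Big(\gamma_m,\frac{H_m(t)}t\Big)\lesssim\frac1{N\xi^3}.
\]
So the right-hand side of \eqref{eq:quasi} is $\lesssim1$, uniformly in $x$.

\emph{Step 4: the range of $g$.} At $x=N^2/200$ we have $g\lesssim N/\xi\le200$. At $x=1$ we have $t\le2$, and for high $i$,
\[
(\Gamma_t^{-1})_{ii}\ge\frac1{\mu_i-\kappa_-}\Big(1-\frac{t+\kappa_+}{\mu_i-\kappa_-}-\frac t{\mu_i}\Big).
\]
By \eqref{eq:moments} and \eqref{eq:pos}, it follows that $\beta-1-g(1)\lesssim(1+\kappa_+)/N$. Since $g$ is continuous, it takes every value between $g(N^2/200)$ and $g(1)$. Together with Step 3, this proves the second assertion.
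\end{proof}

\begin{corollary}\label{cor:krylov}
There is an absolute constant $c_2>0$ with the following property. If $0\le\kappa\le N$ and $1\le\ell\le c_2\sqrt N$, then there is a right-hand side $f=Av\ne0$ such that, in the energy norm $|\cdot|_A$,
\[
|v-w|_A\ge\tfrac12|v|_A\qquad\text{for all }w\in\operatorname{span}\{(\tilde A^{-1}A)^j\tilde A^{-1}f:\ 0\le j<\ell\}.
\]
Conversely, for every $\kappa\ge0$ and every $f$, conjugate gradients preconditioned by $\tilde A$ reduce the energy error by a factor $\varepsilon\in(0,1)$ in $O(\sqrt N\log(2/\varepsilon))$ steps.
\end{corollary}
\begin{proof}
Every point of $[0,\beta]$ is within $2c_1+1$ of an eigenvalue $\lambda$ of $\tilde A^{-1}A$, and $\beta\ge N/4$. Let $p$ be a polynomial of degree at most $\ell$ with $p(0)=1$, and let $p_*=\max_{[0,\beta]}|p|\ge1$. Markov's inequality gives $|p'|\le8\ell^2p_*/N$ on $[0,\beta]$. Hence $\max_\lambda|p(\lambda)|\ge1/2$ if $16(2c_1+1)\ell^2\le N$. By the minimax theorem (cf.\ \cite{Gr}), there are weights $\pi_\lambda\ge0$ with sum $1$ such that $\sum_\lambda\pi_\lambda p(\lambda)^2\ge1/4$ for all such $p$. Take $v=\sum_\lambda\sqrt{\pi_\lambda}\,v_\lambda$ with $A$-orthonormal eigenvectors $v_\lambda$. The lower bound follows because $v-w=p(\tilde A^{-1}A)v$ for one of these $p$. The upper bound is the standard estimate for a condition number at most $\beta\le N$.
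\end{proof}

\begin{remark}
For $N=120$ and $\kappa=-10^4$, the leading term in \eqref{eq:beta} is about $38.6$. This agrees with the range from $1$ to $40$ observed in \cite{QSY}. The decreasing iteration counts reported there concern fixed smooth sources, so they do not conflict with Corollary \ref{cor:krylov}, where the source depends on $N$.
\end{remark}

\section{A fast algorithm based on a second diagonalizable auxiliary problem}\label{sec:alg}
If $Av=f\in V$ and $z=Tv$, then \eqref{eq:AV} and \eqref{eq:C} give
\begin{equation}\label{eq:reduce}
Cz=TGf,\qquad v=G(f-\Pi T^\tp z).
\end{equation}
We solve the first equation with the preconditioner $\tilde C$. This is the capacitance matrix of the problem without the divergence constraint, whose operator on $\cH^d$ is $K+\kappa$, with
\[
K=\cD+T^\tp T=\diag(K_1,\dots,K_d),\qquad K_k=\Theta_k+\sum_{j\ne k}(\Theta+R)_j .
\]
Each $K_k$ involves only one matrix in each direction. It can therefore be diagonalised direction by direction, although $M$ and $S$ do not commute.

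\subsection{A uniform bound for the condition number}
Let $K^\circ$ and $K_k^\circ$ be defined with $R^\circ$ in place of $R$. The key step is a lower bound for the resolvent of $K_k^\circ$. An additive error term allows its constants to be independent of $N$.

\begin{lemma}\label{lem:res}
Let $\kappa$ be admissible. On $\cH^\circ$, for $k=1,\dots,d$,
\[
(K_k^\circ+\kappa)^{-1}\ge\rho\,G-\frac{d-1-\rho}{\omega-1}\,(\Theta_k+\kappa_+)^{-1}.
\]
\end{lemma}
\begin{proof}
Choose $J\subset\{1,\dots,d\}\setminus\{k\}$. Let $\alpha_j$ run through the high indices for $j\in J$, and fix the other $\alpha_j$, taking them low for $j\notin J\cup\{k\}$. The arrays supported on this set form a subspace that is invariant under all three operators, and $\cH^\circ$ is an orthogonal sum of such subspaces. We work on one of them. If $J=\emptyset$, then $K_k^\circ=\cD$, and the claim follows from $G>0$ and $\rho<1$.

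Let $l=|J|\ge1$, and define $t>0$ by
\begin{equation}\label{eq:lt}
lt=\kappa+l\kappa_-+\sum_{j\notin J}\mu_{\alpha_j}\ \ge\ \kappa_++\mu_{\alpha_k}.
\end{equation}
On the high indices put $X=\Theta-\kappa_-+t>0$ and $Y=X+R^\circ$. Then $\cD+\kappa=\sum_{j\in J}X_j$ and $K_k^\circ+\kappa=\sum_{j\in J}Y_j$. Let $b=(\omega-1)t$ and $\varphi(x)=x/(x+b)$.

On the parity class of $r_m$, the matrix $\varphi(Y)-\varphi(X)=b[(X+b)^{-1}-(Y+b)^{-1}]$ is positive semidefinite and has rank at most one. Hence all eigenvalues of $\varphi(X)^{-1}\varphi(Y)$ on this class equal $1$, except possibly the largest. The largest one therefore equals the determinant, which by \eqref{eq:ratio} is
\[
\frac{\det Y}{\det X}\cdot\frac{\det(X+b)}{\det(Y+b)}=\frac{H_m^\circ(t-\kappa_-)}{H_m^\circ(\omega t-\kappa_-)}\le\frac1\rho .
\]
Thus $\varphi(Y)\le\rho^{-1}\varphi(X)$. The function $\varphi$ is subadditive and concave on $[0,\infty)$. The $Y_j$ commute with each other, and so do the $X_j$. It follows that
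\[
\varphi(K_k^\circ+\kappa)\le\sum_{j\in J}\varphi(Y_j)\le\frac1\rho\sum_{j\in J}\varphi(X_j)\le\frac l\rho\,\varphi\Big(\frac{\cD+\kappa}l\Big).
\]
Inversion reverses the order of positive definite matrices, so $I+b(K_k^\circ+\kappa)^{-1}\ge(\rho/l)(I+lbG)$. Equivalently,
\[
(K_k^\circ+\kappa)^{-1}\ge\rho\,G-\frac{l-\rho}{(\omega-1)\,lt}.
\]
The claim follows from \eqref{eq:lt} and $l\le d-1$.
\end{proof}

\begin{theorem}\label{thm:cond}
Let $d\in\{2,3\}$, let $\kappa$ be admissible, and put $\chi_2=6$, $\chi_3=24$. Then $C$ and $\tilde C$ are positive definite, $A$ is nonsingular, and
\[
\spec(\tilde C^{-1}C)\subset\mathcal I_d:=[1.01/\chi_d,\ 1.01].
\]
\end{theorem}
\begin{proof}
By \eqref{eq:pert}, both $C$ and $\tilde C$ are at least $1-\eta>0$. Hence $A$ is nonsingular, by Proposition \ref{prop:one}.

We now work on $(\cH^\circ)^d$, where $G>0$. An element of $V^\perp$ in this space has the form $q=(\Theta_k^{1/2}p)_k$ with $p\in\cH^\circ$, and $\langle Gq,q\rangle=\langle\cD Gp,p\rangle$. On the support of $p$,
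\[
\frac{\mu_{\alpha_k}}{\mu_{\alpha_k}+\kappa_+}\le\frac{\lambda_\alpha}{\lambda_\alpha+\kappa_+}\le\frac{\lambda_\alpha}{\lambda_\alpha+\kappa}.
\]
Applying Lemma \ref{lem:res} to $q_k$ and summing over $k$, we find
\begin{equation}\label{eq:necas}
\langle(K^\circ+\kappa)^{-1}q,q\rangle\ge c_*\langle Gq,q\rangle,\qquad c_*=\rho-\frac{d(d-1-\rho)}{\omega-1}.
\end{equation}
By \eqref{eq:omega}, $c_*=0.1712$ for $d=2$ and $c_*=0.04225$ for $d=3$.

The Woodbury identity reads $(K^\circ+\kappa)^{-1}=G-GT^{\circ\tp}(\tilde C^\circ)^{-1}T^\circ G$. Insert it in \eqref{eq:necas} with $q=G^{-1/2}(I-\Pi)w$, where $w$ is arbitrary. This shows that
\[
U=(\tilde C^\circ)^{-1/2}\,T^\circ G^{1/2}(I-\Pi)\qquad\text{satisfies}\qquad\|U\|^2\le1-c_* .
\]
Since $UU^\tp=(\tilde C^\circ)^{-1/2}(\tilde C^\circ-C^\circ)(\tilde C^\circ)^{-1/2}$, we conclude that $c_*\tilde C^\circ\le C^\circ\le\tilde C^\circ$. Finally, $C^\circ,\tilde C^\circ\ge I$ and \eqref{eq:pert} give
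\[
c_*\,\frac{1-\eta}{1+\eta}\,\tilde C\le C\le\frac{1+\eta}{1-\eta}\,\tilde C .
\]
Here $(1-\eta)/(1+\eta)\ge0.998$ and $0.998\,c_*\ge1.01/\chi_d$, which proves the theorem.
\end{proof}

\begin{remark}
Inequality \eqref{eq:necas} compares two pressure Schur complements. Comparisons of this kind underlie the Cahouet--Chabard preconditioner for the generalized Stokes problem \cite{CC,KO}. For $\kappa=0$ it is an inf-sup condition that is uniform in the degree; a related result for triangles is proved by polynomial extension in \cite{LS}.
\end{remark}

\subsection{The solution algorithm and its complexity}
Algorithm \ref{alg} combines \eqref{eq:reduce} with Theorem \ref{thm:cond}. It defines a linear map $B_\ell:f\mapsto v^{(\ell)}$ on $V$, and $B_0=\tilde A^{-1}$ is the preconditioner of \cite{QSY}.

\begin{algorithm}[ht]
\caption{Corrected diagonalisation solver for the divergence-free spectral scheme}\label{alg}
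\begin{algorithmic}[1]
\REQUIRE The load vector, an admissible $\kappa$, the number of steps $\ell$, and the eigendecompositions of $M$ and $\Theta+R$
\ENSURE The expansion coefficients of the approximate solution
\STATE Transform the load vector to $f\in V$, and compute $TGf$
\STATE Starting from $0$, compute $z^{(\ell)}$ by $\ell$ steps of the Chebyshev iteration for $Cz=TGf$, with preconditioner $\tilde C$ and interval $\mathcal I_d$
\STATE Compute $v^{(\ell)}=G(f-\Pi T^\tp z^{(\ell)})$
\STATE Return $a_k=E_1\cdots E_d\,\Theta_k^{1/2}v_k^{(\ell)}$ for $k=2,\dots,d$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, let $\kappa$ be admissible, and let $\ell\ge0$.
\begin{enumerate}
\item[(i)] $B_\ell A$ is the identity on the $(d-1)(N-3)^d$-dimensional space $V\cap\ker T$.
\item[(ii)] For every $v\in V$,
\[
\|v-B_\ell Av\|_{\rm curl}\le c_3N^{3/2}(2/3)^\ell\,\|v\|_{\rm curl},
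\]
where $c_3$ depends only on $\theta$ and is absolute for $\kappa\ge0$. In particular, all $(d-1)(N-1)^d$ eigenvalues of $B_\ell A$ lie within $c_3N^{3/2}(2/3)^\ell$ of $1$.
\item[(iii)] Algorithm \ref{alg} requires the products with $E$ and $E^\tp$ of one solve with $\tilde A$, and $O((\ell+1)N^d)$ further operations.
\item[(iv)] Given the load vector and the two one-dimensional eigendecompositions, the Galerkin solution can be computed with relative error at most $\varepsilon\in(0,1)$ in $\|\cdot\|_{\rm curl}$ in
\[
O\big(N^d(\log^2N+\log(1/\varepsilon))\big)
\]
exact arithmetic operations. The implied constant depends only on $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f=Av$ and $z=Tv$. If $z=0$, then $TGf=0$ by \eqref{eq:reduce}, so $z^{(\ell)}=0$ and $v^{(\ell)}=v$. This proves (i).

For (ii), note that $(\sqrt{\chi_d}-1)/(\sqrt{\chi_d}+1)<2/3$. Theorem \ref{thm:cond} and the standard Chebyshev estimate give $|C^{1/2}(z-z^{(\ell)})|\le2(2/3)^\ell|C^{1/2}z|$. Since $1-\eta\le C\le\beta+\eta\lesssim N$, we obtain
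\[
|z-z^{(\ell)}|\lesssim\sqrt N\,(2/3)^\ell\,\|v\|_{\rm curl}.
\]
By \eqref{eq:reduce}, $v^{(\ell)}-v=G\Pi T^\tp(z-z^{(\ell)})$. Now $\|TG\Pi T^\tp\|=\|C-I\|\lesssim N$, and
\[
\|\cD^{1/2}G\Pi T^\tp\|\le\|\cD^{1/2}GT^{\circ\tp}\|+\|\cD\|^{1/2}\,\|G\|\,\|T-T^\circ\|\lesssim\sqrt N .
\]
Indeed, the first term is bounded by \eqref{eq:pos} and \eqref{eq:upper}. The second vanishes for $\kappa\ge0$, and otherwise it is bounded by Lemma \ref{lem:rank} and \eqref{eq:small}. Hence $\|v^{(\ell)}-v\|_{\rm curl}\lesssim N|z-z^{(\ell)}|$, which proves (ii).

For (iii), the transformation in step 1 is, up to sign, the adjoint of that in step 4. Together they apply $E_1^\tp\cdots E_d^\tp$ and $E_1\cdots E_d$ to $d-1$ arrays each, as a solve with $\tilde A$ does. A product with any of $T$, $T^\tp$, $G$, $\Pi$, and hence with $C$, costs $O(N^d)$. It remains to apply $\tilde C^{-1}$. As $\cD+\kappa$ and $\tilde C$ are nonsingular, so is $K+\kappa$, and
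\[
\tilde C^{-1}=I-T(K+\kappa)^{-1}T^\tp .
\]
Write $\Theta+R=W\Sigma W^\tp$ with $W$ orthogonal and $\Sigma$ diagonal. Let $\mathcal W$ act on the $k$th component by $\prod_{j\ne k}W_j$. Then $\mathcal W^\tp(K+\kappa)\mathcal W$ is diagonal, so it suffices to apply $T\mathcal W$ and its transpose. To compute the block of $T\mathcal Wv$ with label $(j,k,m)$, first contract $v_k$ with $W^\tp r_m$ in the $j$th index. For $d=3$, then apply $W$ in the index different from $j$ and $k$ to the resulting array of $n^2$ entries. Both operations and their transposes cost $O(N^d)$. This proves (iii).

For (iv), part (ii) shows that $\ell\lesssim\log(N/\varepsilon)$ steps suffice. In each parity, $M$ is an irreducible tridiagonal matrix. So the corresponding block of $E$ is, up to a scaling of its columns, a matrix $(p_j(1/\mu_i))_{j,i}$, where the polynomials $p_j$ have degree $j$ and satisfy a three-term recurrence. Driscoll, Healy and Rockmore \cite{DHR} gave a linear algorithm that applies an $n\times n$ matrix of this form, for arbitrary nodes, in $O(n\log^2n)$ operations. The transposed algorithm applies the transposed matrix at the same order of cost. Thus the products with $E$ and $E^\tp$ in (iii) cost $O(N^d\log^2N)$.
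\end{proof}

\begin{remark}
With $\ell=N$ and ordinary matrix products, $B_\ell$ costs $O(N^{d+1})$ operations, the same order as $\tilde A^{-1}$. For admissible $\kappa$, the entire spectrum of $B_NA$ is then exponentially close to $1$, whereas by Theorem \ref{thm:spec} that of $\tilde A^{-1}A$ has diameter of order $N$ when $\kappa\le N$.
\end{remark}

\begin{remark}
Let $\kappa\ge0$ and $0<\sigma_0\le\sigma(\bs x)\le\sigma_1$. The variable-coefficient form $(\sigma\nabla\times\bs u,\nabla\times\bs u)+\kappa(\bs u,\bs u)$ lies between $\sigma_0$ and $\sigma_1$ times the constant-coefficient form with parameter $\kappa/\sigma_1$. For the latter, $B_\ell$ is symmetric, and $\spec(B_\ell A)\subset[1/2,3/2]$ for some $\ell=O(\log N)$. Hence this $B_\ell$, together with the face blocks if $d=3$, preconditions the variable-coefficient problem with condition number at most $3\sigma_1/\sigma_0$.
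\end{remark}

\section{Concluding remarks}\label{sec:end}
For admissible $\kappa$, we have extended the eigenvalue count of \cite{QSY} to estimates for the whole spectrum, and we have corrected the preconditioner so that all eigenvalues approach $1$ at a rate independent of $N$ and $\kappa$. The analysis has two main ingredients: (i) the monotonicity of $\sqrt t\,H_m(t)$, which yields the bounds $6$ and $24$; and (ii) the exponential smallness of $r_m$ on the low modes, which carries these bounds over to indefinite problems. Our estimates do not cover wavenumbers $\sqrt{-\kappa}>\theta N$ or exponentially small distances to resonance, and we have not computed $N_\theta$. The results are theoretical. The effect of rounding errors, particularly in the fast transform used in Theorem \ref{thm:main}(iv), remains to be studied.

\appendix
\section{Proof of Lemma \ref{lem:H}}\label{app:H}
\emph{Part (a).} It suffices to take $t>0$. From the definition of $r_m$,
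\[
H_m(t)=H_m(0)-\gamma_mt\,[(I+tM)^{-1}]_{mm}=H_m(0)-\gamma_mt/\pi_m ,
\]
where the $\pi_j$ are the pivots of the tridiagonal block of $I+tM$ whose last index is $m$. They satisfy $\pi_j=1+tM_{jj}-t^2M_{j-2,j}^2/\pi_{j-2}$, the last term being absent for $j\le2$. Put $g_j=2j+1+t/f_{j-2}$. By \eqref{eq:cf},
\begin{equation}\label{eq:fg}
1-\frac t{f_jg_j}=\frac{2j+3}{f_j},\qquad
\frac{f_jg_j}{(2j+1)(2j+3)}=1+\frac t{(2j+1)(2j+3)}+\frac t{(2j+1)f_{j-2}} .
\end{equation}
We claim that $\pi_j=f_jg_j/((2j+1)(2j+3))$. For $j=1,2$ this holds because $f_{j-2}=2j-1$. If it holds for $j-2$, then \eqref{eq:entries} gives
\[
\pi_j=1+\frac t{(2j+1)(2j+3)}+\frac t{(2j+1)(2j-1)}\Big(1-\frac t{f_{j-2}\,g_{j-2}}\Big),
\]
and \eqref{eq:fg} yields the claim for $j$. Since $\gamma_m=H_m(0)/((2m+1)(2m+3))$, we arrive at
\[
H_m(t)=H_m(0)\Big(1-\frac t{f_mg_m}\Big)=\frac{(m+2)(m+3)}{2f_m}.
\]

\emph{Part (b).} Let $F_j(z)=zf_j(z^{-2})$. Then $F_{-1}=z$, $F_0=3z$ and
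\begin{equation}\label{eq:F}
F_j=(2j+3)z+1/Q_j,\qquad Q_j=(2j+1)z+1/F_{j-2}.
\end{equation}
We show by induction that $0<F_j\le(2j+3)z+1$ and $F_j'>0$ for $z>0$. This is clear for $j=-1,0$. If it holds for $j-2$, then
\[
Q_j\ge(2j+1)z+\frac1{1+(2j-1)z}\ge1,\qquad Q_j'\le2j+1 .
\]
Hence $0<F_j\le(2j+3)z+1$ and $F_j'=2j+3-Q_j'/Q_j^2\ge2$. By part (a), the function $\sqrt t\,H_m(t)=(m+2)(m+3)/(2F_m(t^{-1/2}))$ is therefore increasing. At $t=N^4/4$ we have $H_m(t)\le2$ by \eqref{eq:moments}, which gives the stated bound.

\emph{Part (c).} We relate the $\mu_i$ to a stable polynomial, an idea used for tau methods in \cite{CW}; see also \cite{KSWX}. The Bessel polynomials
\[
y_\nu(z)=\sum_{k=0}^\nu\frac{(\nu+k)!}{(\nu-k)!\,k!}\Big(\frac z2\Big)^k
\]
satisfy $y_0=1$, $y_1=1+z$ and $y_\nu=(2\nu-1)zy_{\nu-1}+y_{\nu-2}$. It is known that every zero $\zeta$ of $y_\nu$ has $\operatorname{Re}\zeta<0$ and $|\zeta|\le2/(\nu+1)$; see \cite{BSV,Gro}. The two leading coefficients of $y_\nu$ are equal, so the zeros sum to $-1$. The odd and even parts satisfy
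\[
y_\nu^{\rm o}=(2\nu-1)zy_{\nu-1}^{\rm e}+y_{\nu-2}^{\rm o},\qquad y_\nu^{\rm e}=(2\nu-1)zy_{\nu-1}^{\rm o}+y_{\nu-2}^{\rm e}.
\]
Comparison with \eqref{eq:F} gives $F_m=y_{m+2}^{\rm o}/y_{m+1}^{\rm e}$. The numerator and denominator have no common zero, since the recurrences would propagate it to $y_0^{\rm e}=1$ or $y_1^{\rm e}=1$. Suppose that $\tau>0$ and that $y_{m+2}(\ri/\tau)$ is real. Then $F_m(\ri/\tau)=0$, so $H_m$ has a pole at $-\tau^2$. This means that $\tau^2=\mu_i$ for some $i$ with $(r_m)_i\ne0$.

For a continuous branch of the argument, the facts about the zeros give
\[
-\frac{d}{d\tau}\arg y_{m+2}(\ri/\tau)=\frac1{\tau^2}\sum_\zeta\frac{-\operatorname{Re}\zeta}{|\ri/\tau-\zeta|^2}\ge\frac1{(1+2\tau/N)^2}.
\]
The assumptions on $N$ and $x$ imply $1+2x/N\le N/(16\pi)$, that is, $\Delta\le N/2+x$. Thus $1+2\tau/N\le2(1+2x/N)$ on $[x,x+\Delta]$, and the argument changes by at least $2\pi$ on this interval. It therefore takes at least two values in $\pi\mathbb Z$, which gives the two indices. Finally, $\Delta\le72\pi\le72\pi x$ if $x\le N$, and $\Delta\le3x/2$ if $x\ge N$. \qed

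\section{Proof of Lemma \ref{lem:neg}}\label{app:neg}
\emph{Step 1: the low entries of $r_m$.} Let $w$ be a column of $E$ supported on indices of the parity of $m$, with $Mw=w/\mu$ and $\mu\le\vartheta^2N^2$. Put $w_{m+2}=0$. For $3\le j\le m$ with $j\equiv m\pmod2$,
\[
M_{j,j-2}w_{j-2}=(1/\mu-M_{jj})w_j-M_{j,j+2}w_{j+2}.
\]
By \eqref{eq:entries}, $|M_{j,j\pm2}|\le(2j-3)^{-2}$ and $M_{jj}\le2(2j-3)^{-2}$. Let $\vartheta'=(1+\vartheta)/2$ and $q=4\vartheta'^2/\vartheta^2-3>1$. If $2j-3\ge2\vartheta'N$ and $|w_{j+2}|\le|w_j|$, then
\[
|w_{j-2}|\ge\big((2j-3)^2/\mu-3\big)|w_j|\ge q|w_j| .
\]
For large $N$ we can iterate this at least $(1-\vartheta')N/2-2$ times, starting from $j=m$. Since $|w|=1$, we get $|w_m|\le q^{2-(1-\vartheta')N/2}$. The corresponding entry of $r_m$ is $\sqrt{\gamma_m}\,\mu w_m$. Hence $|r_m-r_m^\circ|\le e^{-3\delta N}$ for some $\delta=\delta(\theta)>0$ and all large $N$.

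\emph{Step 2: the limit of $H_m^\circ$.} Fix $s>0$. By \eqref{eq:cf}, $f_m(N^2s)/N$ is a finite continued fraction $b_1+s/(b_2+s/(b_3+\cdots))$ with positive terms. Its length tends to infinity with $N$, and $b_j=(2m+5-2j)/N\to2$ for each fixed $j$. Its value lies between any two consecutive convergents, so it tends to $2+s/(2+s/(2+\cdots))=1+\sqrt{1+s}$. With Lemma \ref{lem:H}(a) and Step 1, this gives
\begin{equation}\label{eq:limit}
\frac{H_m^\circ(N^2s)}N\longrightarrow H_\infty(s):=\frac1{2(1+\sqrt{1+s})}.
\end{equation}
For high $i$ and $\operatorname{Re}s>-\vartheta^2$ we have $|\mu_i+N^2s|\ge\mu_i\min(1,1+\operatorname{Re}s/\vartheta^2)$. Since $H_m(0)\le N$, the left-hand sides of \eqref{eq:limit} are analytic and locally uniformly bounded in this half-plane. By Vitali's theorem, \eqref{eq:limit} holds uniformly on its compact subsets. Taking $s=\kappa/N^2\in[-\theta^2,0]$ proves the asymptotic formula.

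\emph{Step 3: the inequality \eqref{eq:ratio}.} Choose $s_0\ge2$ with $\rho':=\sqrt{(1-1/s_0)/\omega}>\rho$. If $t\ge s_0N^2$, Lemma \ref{lem:H}(b) gives
\[
H_m(\omega t+\kappa)\ge\sqrt{\frac{t+\kappa}{\omega t+\kappa}}\,H_m(t+\kappa)\ge\rho'H_m(t+\kappa).
\]
At these arguments $H_m^\circ\ge1$ and $0\le H_m-H_m^\circ\le e^{-6\delta N}$. Hence \eqref{eq:ratio} holds once $e^{-6\delta N}\le\rho'-\rho$.

Now let $t=N^2s$ with $0<s\le s_0$, and put $a=1+\kappa/N^2>0$. After division by $N^2$, both arguments in \eqref{eq:ratio} lie in $[-\theta^2,\omega s_0]$, where $H_\infty$ is positive. By Step 2, uniformly in $s$ and $\kappa$,
\[
\frac{H_m^\circ(\omega t+\kappa)}{H_m^\circ(t+\kappa)}=\frac{1+\sqrt{a+s}}{1+\sqrt{a+\omega s}}+o(1)\ge\omega^{-1/2}+o(1).
\]
Since $\omega^{-1/2}>\rho$, this proves \eqref{eq:ratio} for all large $N$. \qed

\begin{thebibliography}{99}
\bibitem{BK} B. Bialecki and A. Karageorghis, A Legendre spectral Galerkin method for the biharmonic Dirichlet problem, \emph{SIAM J. Sci. Comput.}, 22 (2000), 1549--1569.
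\bibitem{Bj} P. Bj{\o}rstad, Fast numerical solution of the biharmonic Dirichlet problem on rectangles, \emph{SIAM J. Numer. Anal.}, 20 (1983), 59--71.
\bibitem{BT} P. E. Bj{\o}rstad and B. P. Tj{\o}stheim, Efficient algorithms for solving a fourth-order equation with the spectral-Galerkin method, \emph{SIAM J. Sci. Comput.}, 18 (1997), 621--632.
\bibitem{BSV} M. G. de Bruin, E. B. Saff, and R. S. Varga, On the zeros of generalized Bessel polynomials. I, II, \emph{Indag. Math.}, 43 (1981), 1--25.
\bibitem{BDGG} B. L. Buzbee, F. W. Dorr, J. A. George, and G. H. Golub, The direct solution of the discrete Poisson equation on irregular regions, \emph{SIAM J. Numer. Anal.}, 8 (1971), 722--736.
\bibitem{CC} J. Cahouet and J.-P. Chabard, Some fast 3D finite element solvers for the generalized Stokes problem, \emph{Internat. J. Numer. Methods Fluids}, 8 (1988), 869--895.
\bibitem{CW} M. Charalambides and F. Waleffe, Spectrum of the Jacobi tau approximation for the second derivative operator, \emph{SIAM J. Numer. Anal.}, 46 (2008), 280--294.
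\bibitem{DHR} J. R. Driscoll, D. M. Healy, Jr., and D. N. Rockmore, Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs, \emph{SIAM J. Comput.}, 26 (1997), 1066--1099.
\bibitem{FT} D. Fortunato and A. Townsend, Fast Poisson solvers for spectral methods, \emph{IMA J. Numer. Anal.}, 40 (2020), 1994--2018.
\bibitem{GO} D. Gottlieb and S. A. Orszag, \emph{Numerical Analysis of Spectral Methods: Theory and Applications}, SIAM, 1977.
\bibitem{Gr} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.}, 33 (1979), 181--194.
\bibitem{Gro} E. Grosswald, \emph{Bessel Polynomials}, Lecture Notes in Math. 698, Springer, 1978.
\bibitem{KOP} K. Knook, S. Olver, and I. P. A. Papadopoulos, Quasi-optimal complexity $hp$-FEM for the Poisson equation on a rectangle, arXiv:2402.11299.
\bibitem{KO} G. M. Kobelkov and M. A. Olshanskii, Effective preconditioning of Uzawa type schemes for a generalized Stokes problem, \emph{Numer. Math.}, 86 (2000), 443--470.
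\bibitem{KSWX} D. Kong, J. Shen, L.-L. Wang, and S. Xiang, Eigenvalue analysis and applications of the Legendre dual-Petrov-Galerkin methods for initial value problems, arXiv:2211.10599.
\bibitem{LS} P. L. Lederer and J. Sch\"oberl, Polynomial robust stability analysis for $H({\rm div})$-conforming finite elements for the Stokes equations, arXiv:1612.01482.
\bibitem{LW} H. Li and W. Wang, High-order BDF$k$-GSAV schemes and their time-filtered extensions for incompressible magnetohydrodynamics, arXiv:2612.23731.
\bibitem{LLY} S. Lin, H. Li, and Z. Yang, Highly efficient Gauss's law-preserving spectral algorithms for Maxwell's double-curl source and eigenvalue problems based on eigen-decomposition, \emph{CSIAM Trans. Appl. Math.}, 6 (2025), 489--526.
\bibitem{QLY} L. Qin, H. Li, and Z. Yang, An exact divergence-free spectral method for incompressible and resistive magneto-hydrodynamic equations in two and three dimensions, arXiv:2312.12218.
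\bibitem{QSY} L. Qin, C. Sheng, and Z. Yang, A highly efficient and accurate divergence-free spectral method for curl-curl equation in two and three dimensions, arXiv:2308.12865.
\bibitem{Shen} J. Shen, Efficient spectral-Galerkin method I. Direct solvers of second- and fourth-order equations using Legendre polynomials, \emph{SIAM J. Sci. Comput.}, 15 (1994), 1489--1505.
\end{thebibliography}

\end{document}
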